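# Optimal Complexity of Finite-Sum Convex-Composite Optimization and Federated Worst-Group Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-group learning, exact penalty methods and robust Gauss–Newton problems all minimize a nonsmooth convex function of an average of $N$ smooth maps. The best known variance-reduced bound of order $\epsilon^{-2}$ for this problem is $O(N+N^{4/5}\epsilon^{-2})$ component evaluations, while the known lower bound is $\Omega(N^{1/2}\epsilon^{-2})$. We show that neither is tight: the complexity is $\Theta(N+N^{3/4}\epsilon^{-2})$. The upper bound is attained by a Smoothed Recursive Prox-Linear method (SRPL). The lower bound holds for all randomized algorithms, with individually smooth components, even if only the client contacts are counted and each contact allows many local queries. Up to logarithms, it holds for the maximum of logarithmically many group losses. We also determine the optimal dependence on client heterogeneity and on the accuracy required of the dual variable.

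## 1 INTRODUCTION

**Table 1:** Client contacts needed to find an $\epsilon$-stationary point of Problem (1) (Definition 2.2) under arbitrary heterogeneity. The smoothness constant and the initial gap are suppressed, as are logarithmic factors that depend on the choice of norm.

| Result | Type | Complexity |
|---|---|---|
| Prox-linear (Drusvyatskiy and Paquette, 2019) | upper | $O(N\epsilon^{-2})$ |
| Variance-reduced prox-linear (Zhang and Xiao, 2022) | upper | $O(N+N^{4/5}\epsilon^{-2})$ |
| **SRPL, Corollary 3.1** | upper | $O(N+N^{3/4}\epsilon^{-2})$ |
| **Corollary 4.1** | lower | $\Omega(N+N^{3/4}\epsilon^{-2})$ |
| Smooth finite sums (Fang et al., 2018; Zhou and Gu, 2019) | lower | $\Omega(N^{1/2}\epsilon^{-2})$ |

Many learning objectives are nonsmooth functions of several averages. In federated learning with group fairness, for example, every demographic group is spread over many clients, and the server minimizes the largest group loss (Papadaki et al., 2022). Computing these losses exactly requires contacting every client, so one would like to work with small samples of clients.

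For the average loss, the benefit of sampling is well understood. Variance reduction lowers the amortized cost of a step from $N$ to $\sqrt N$, and this is optimal (Fang et al., 2018). With a nonsmooth outer function, Zhang and Xiao (2022) lowered the cost to $N^{4/5}$ using a first-order correction of the sampled values. They noted that they could not combine this correction with the recursive estimators that are optimal in the smooth case. This leaves a gap between the exponents $1/2$ and $4/5$. **What is the optimal complexity of finite-sum optimization with a nonsmooth outer function?**

Federated algorithms can also run local steps, exploit similarity between clients, or accept approximate worst-case weights. **Which of these options reduce the number of client contacts, and by how much?**

### 1.1 Problem Setting

We consider
$$\min_{x\in\mathbb R^d}\ \Phi(x)=h(F(x))+r(x),\qquad F(x)=\frac1N\sum_{i=1}^N F_i(x),\tag{1}$$
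where $h$ and $r$ are known convex functions and client $i$ holds the smooth map $F_i:\mathbb R^d\to\mathbb R^m$. Taking $h(y)=\max_j y_j$ and $r=0$ gives worst-group learning:
$$\min_{x\in\mathbb R^d}\ \max_{1\le j\le m}\ \frac1N\sum_{i=1}^N F_{i,j}(x).\tag{2}$$

A *query* returns the value $F_i(x)$ and the Jacobian $F_i'(x)$. A *contact* selects one client and makes at most $K$ adaptive queries to it. For constant $K$, counting contacts gives the usual finite-sum oracle complexity up to a constant factor. As in Zhang and Xiao (2022), we do not charge for convex subproblems that involve only $h$ and $r$.

### 1.2 Contributions

- We prove that SRPL needs $O(N+N^{3/4}\epsilon^{-2})$ contacts with $K=2$. It combines recursive estimation with the first-order correction.
- We prove a matching lower bound for every randomized algorithm and every finite $K$. A nonsmooth outer function therefore costs a factor $N^{1/4}$ in the leading term. The bound extends to Problem (2) with logarithmically many groups, losing only logarithmic factors.
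- We give matching bounds in terms of the heterogeneity $G$ and a dual tolerance $\delta$. They describe the whole transition from $N^{3/4}$ to the smooth rate $\sqrt N$.

### 1.3 Related Works

**Convex-composite optimization.** Drusvyatskiy and Paquette (2019) analyze the deterministic prox-linear method. Variance-reduced versions are due to Tran-Dinh et al. (2020) and Zhang and Xiao (2022), the work closest to ours. Zhang and Xiao write $\epsilon$ for our $\epsilon^2$. Chayti and Fakhouri (2026) study a stochastic Frank–Wolfe method for the expectation version of the problem.

**Estimators.** Our Jacobian estimator is that of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). The first-order correction comes from Zhou et al. (2018) and Zhang and Xiao (2022). Shen et al. (2019) used a related corrected recursion, one derivative higher, to obtain an $N^{3/4}$ dependence for smooth trust-region methods. Moving averages of inner values go back to Wang et al. (2017), and linearized versions to Ruszczyński (2021) and Chen et al. (2021).

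**Lower bounds.** Revealing hidden directions one at a time is a standard technique (Woodworth and Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). In our construction the next direction is stored in the *value* of the averaged inner map. Recent lower bounds for nonconvex-concave minimax problems (Wu et al., 2026; Song and Xu, 2026) use a gradient oracle for a general payoff. They do not cover a known outer function with access to the full Jacobian.

## 2 PRELIMINARIES

**Notations.** The space $\mathbb R^d$ is Euclidean. We fix a norm on $\mathbb R^m$ and a matrix norm satisfying $\|Jx\|\le\|J\|\|x\|$. Let $\kappa\ge1$ be such that martingale differences in either norm satisfy
$$\mathbb E\Big\|\sum_j Z_j\Big\|^2\le\kappa\sum_j\mathbb E\|Z_j\|^2.\tag{3}$$
The *Euclidean geometry* uses the Euclidean and Frobenius norms, and has $\kappa=1$. The *group geometry* uses the $\ell_\infty$ norm and the largest Euclidean row norm. For the group geometry, and for the Euclidean norm paired with the spectral norm, (3) holds with $\kappa=O(\log 2m)$ (Juditsky and Nemirovski, 2008).

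**Assumption 2.1 (Outer function).** The function $h$ is convex and $1$-Lipschitz, $r$ is proper, closed and convex, and $\Phi(x_0)-\inf\Phi\le\Delta$.

Any other Lipschitz constant of $h$ can be absorbed into $F$.

**Assumption 2.2 (Smoothness).** For all $x,y$, we have $\frac1N\sum_i\|F_i'(x)-F_i'(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2.3 (Heterogeneity).** For all $x$, we have $\frac1N\sum_i\|F_i'(x)-F'(x)\|^2\le G^2$. The value $G=\infty$ is allowed.

Let $h^*$ be the conjugate of $h$. The two players in the minimax form of (1) have errors
$$\operatorname{res}(x,\lambda)=\operatorname{dist}\big(0,F'(x)^\top\lambda+\partial r(x)\big),\qquad \operatorname{gap}(x,\lambda)=h(F(x))+h^*(\lambda)-\langle\lambda,F(x)\rangle .$$

**Definition 2.1 (Primal-dual stationarity).** A point $x$ is $(\epsilon,\delta)$-stationary if some $\lambda$ satisfies $\operatorname{res}(x,\lambda)\le\epsilon$ and $\operatorname{gap}(x,\lambda)\le\delta$.

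For Problem (2), this asks for a mixture of groups whose gradient has norm at most $\epsilon$ and whose loss is within $\delta$ of the worst group loss.

**Definition 2.2 (Stationarity of $\Phi$).** Let $\mathcal M_x(y)=h(F(x)+F'(x)(y-x))+r(y)$, and define
$$x^+=\arg\min_y\Big\{\mathcal M_x(y)+\tfrac L2\|y-x\|^2\Big\},\qquad \hat x=\arg\min_y\big\{\Phi(y)+L\|y-x\|^2\big\}.$$
The gradient mapping is $\mathcal G(x)=L(x-x^+)$, and the gradient of the Moreau envelope is $\nabla\Phi_{1/2L}(x)=2L(x-\hat x)$. A point $x$ is $\epsilon$-stationary if $\|\mathcal G(x)\|\le\epsilon$.

Our bounds are stated for the parameter range
$$1\le\tau:=\frac{L\delta}{\epsilon^2}\le\min\Big\{\sqrt N,\frac G\epsilon\Big\},\tag{4}$$
in terms of
$$q_*=\max\Big\{N^{1/4}\sqrt\tau,\ \frac{\sqrt N\,\tau\epsilon}{G}\Big\},\qquad \mathcal C=N+\frac{N}{q_*}\cdot\frac{L\Delta}{\epsilon^2}.\tag{5}$$
Condition (4) implies $1\le q_*\le\sqrt N$.

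## 3 SRPL

### 3.1 Algorithm

SRPL maintains estimates $v_t$ of $F(x_t)$ and $J_t$ of $F'(x_t)$, and resets both every $q$ steps. The prox-linear step uses a smoothed value $z_t$. This value follows the linear model and moves toward $v_t$ at rate $\beta$.

> **Algorithm 1: SRPL**
>
> **Input:** $x_0,T,q,b,\beta$. For $t=0,\dots,T-1$:
>
> 1. If $q$ divides $t$, contact all clients and set $v_t=F(x_t)$ and $J_t=F'(x_t)$. Otherwise draw $b$ clients independently and uniformly, write $\operatorname{avg}$ for the average over them, and set
> $$J_t=J_{t-1}+\operatorname{avg}\big[F_i'(x_t)-F_i'(x_{t-1})\big],$$
> $$\text{Option I:}\quad v_t=v_{t-1}+J_{t-1}d_{t-1}+\operatorname{avg}\big[F_i(x_t)-F_i(x_{t-1})-F_i'(x_{t-1})d_{t-1}\big],$$
> $$\text{Option II:}\quad v_t=v_{t-1}+\operatorname{avg}\big[F_i(x_t)-F_i(x_{t-1})\big].$$
> 2. Set $z_0=v_0$ if $t=0$, and $z_t=p_{t-1}+\beta(v_t-p_{t-1})$ otherwise.
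> 3. Set $x_{t+1}=\arg\min_x\big\{h(z_t+J_t(x-x_t))+r(x)+3L\|x-x_t\|^2\big\}$.
> 4. Set $d_t=x_{t+1}-x_t$ and $p_t=z_t+J_td_t$. Let $\lambda_t\in\partial h(p_t)$ be a multiplier of Step 3, so that $-6Ld_t-J_t^\top\lambda_t\in\partial r(x_{t+1})$.
>
> **Output:** $(\bar x,\bar\lambda)=(x_{t+1},\lambda_t)$ for a uniformly random $t$.

To see where the exponent comes from, take $L=1$ and steps of length $\epsilon$. The Jacobian error is about $\epsilon\sqrt{q/b}$. Option I integrates this error over a path of length $q\epsilon$, which gives a value error of about $\epsilon^2\sqrt{q^3/b}$. Keeping it below $\epsilon^2$ requires $b\approx q^3$. The cost per step, $N/q+q^3$, is then smallest at $q\approx N^{1/4}$.

### 3.2 Convergence

The supplementary material contains all proofs.

#### 3.2.1 Primal-Dual Stationarity

**Theorem 3.1.** Suppose Assumptions 2.1–2.3 and (4) hold. Run Algorithm 1 with
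$$T=\lceil200L\Delta/\epsilon^2\rceil,\qquad q=\lceil q_*\rceil,\qquad b=\lceil144\kappa N/q\rceil,\qquad\beta=1/\tau .$$
Use Option I if $q_*=N^{1/4}\sqrt\tau$, and Option II otherwise. Then
$$\mathbb E\operatorname{res}(\bar x,\bar\lambda)^2\le\epsilon^2,\qquad\mathbb E\operatorname{gap}(\bar x,\bar\lambda)\le\delta,$$
and the algorithm makes $O(\kappa\,\mathcal C)$ contacts with $K=2$.

By Markov's inequality, running the algorithm with $(\epsilon/3,\delta/9)$ gives an $(\epsilon,\delta)$-stationary point with probability at least $7/9$, at the same order of cost.

At the upper end of the range (4), we have $q_*=\sqrt N$. Hence, for $G\ge\epsilon$, SRPL attains the smooth rate $O(\kappa(N+\sqrt NL\Delta/\epsilon^2))$ whenever $\delta\ge\min\{\sqrt N\epsilon^2,G\epsilon\}/L$.

#### 3.2.2 Stationarity of $\Phi$

The standard stationarity measures correspond to $\tau=1$.

**Proposition 3.1 (Translation).** Under Assumptions 2.1 and 2.2, the following hold.

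1. For every $\lambda$, both $\|\mathcal G(x)\|^2$ and $\frac14\|\nabla\Phi_{1/2L}(x)\|^2$ are at most $4\operatorname{res}(x,\lambda)^2+4L\operatorname{gap}(x,\lambda)$.
2. If $\|\mathcal G(x)\|\le\epsilon/2$ or $\|\nabla\Phi_{1/2L}(x)\|\le\epsilon$, then $x$ is within distance $\epsilon/L$ of an $(\epsilon,\epsilon^2/L)$-stationary point.

Applying Theorem 3.1 with $\tau=1$ and accuracy $\epsilon/6$ gives the next result.

**Corollary 3.1.** Under Assumptions 2.1–2.3 with $G\ge\epsilon$, SRPL finds $\bar x$ with $\mathbb E\|\mathcal G(\bar x)\|^2\le\epsilon^2$ and $\mathbb E\|\nabla\Phi_{1/2L}(\bar x)\|^2\le\epsilon^2$. The number of contacts is
$$O\Big(\kappa N+\kappa\min\Big\{N^{3/4},\frac{\sqrt N\,G}{\epsilon}\Big\}\frac{L\Delta}{\epsilon^2}\Big).$$

## 4 LOWER BOUNDS

In this section, $c$ and $C$ are positive absolute constants. We assume $N\ge3000$ and (4), and fix any finite $K\ge1$. Algorithms may be adaptive and randomized, and may query arbitrary points. We say that an algorithm *succeeds* if its output is within distance $\delta/\epsilon$ of an $(\epsilon,\delta)$-stationary point.

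All hard instances satisfy Assumptions 2.1–2.3 with $r=0$ and $x_0=0$. Every individual Jacobian $F_i'$ is $L$-Lipschitz. The output dimension is $m=O(\log(NKL\Delta/\epsilon^2))$, and $d=O(mL\Delta/\epsilon^2)$.

### 4.1 Convex-Composite Problems

**Theorem 4.1.** Consider the Euclidean geometry and let $\Delta\ge C\delta$. For every algorithm that makes at most $c\,\mathcal C$ contacts, there is an instance on which it succeeds with probability at most $1/100$.

Together with Theorem 3.1, this shows that the complexity is $\Theta(\mathcal C)$. The lower bound also holds for the spectral norm, which is at most the Frobenius norm. Taking $\tau=1$ and applying Proposition 3.1 and Markov's inequality gives the following.

**Corollary 4.1.** Let $G\ge\epsilon$ and $L\Delta\ge C\epsilon^2$. An algorithm that guarantees $\mathbb E\|\mathcal G(\bar x)\|\le\epsilon/4$ or $\mathbb E\|\nabla\Phi_{1/2L}(\bar x)\|\le\epsilon/2$ on all instances needs
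$$\Omega\Big(N+\min\Big\{N^{3/4},\frac{\sqrt N\,G}{\epsilon}\Big\}\frac{L\Delta}{\epsilon^2}\Big)$$
contacts.

The construction is easiest to describe in units where $L$ and $\epsilon$ are constants. The value of $F$ contains a hidden unit vector, and the nonsmooth function $h$ turns it into a force of constant size. Each client sees the vector under noise of size $\sqrt N$, so recovering it takes $\Omega(N)$ contacts. Moving along the recovered vector replaces it by a new hidden vector. Smoothness allows noise of size $\sqrt N$ to be replaced over a distance $N^{1/4}$. The algorithm therefore pays $\Omega(N)$ contacts for each decrease of order $N^{1/4}$ in the objective.

### 4.2 Worst-Group Learning

**Theorem 4.2.** Consider Problem (2) in the group geometry, with $m$ as above, and let $\Delta\ge Cm\delta$. For every algorithm that makes at most $c\,m^{-3/2}\mathcal C$ contacts, there is an instance on which it succeeds with probability at most $1/100$.

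Thus SRPL is optimal up to logarithmic factors for federated worst-group learning.

## 5 CONCLUSION

Finite-sum convex-composite optimization has complexity $\Theta(N+N^{3/4}L\Delta/\epsilon^2)$, and local steps do not improve it in the worst case. Bounded heterogeneity and a looser dual tolerance do help, by exactly the amount in (5). Our lower bounds use a logarithmic number of outputs. They do not determine the exponent for a fixed number of groups.

---

# Supplementary Material

Sections A and B fix notation and bound the estimation errors. Section C analyzes the potential function, and Section D proves the upper bounds. Section E constructs the hard instance, and Section F proves the lower bounds.

## A Notations

For Algorithm 1, define
$$E_t=J_t-F'(x_t),\qquad\eta_t=\|v_t-F(x_t)\|,\qquad e_t=\|p_t-F(x_{t+1})\|,$$
$$a_t=\|E_t\|\|d_t\|+\tfrac L2\|d_t\|^2,\qquad V_t=h(z_t)+r(x_t),\qquad S=\sum_t\mathbb E\|d_t\|^2 .$$
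Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. An *epoch* is a set $I=\{jq,\dots,(j+1)q-1\}\cap\{0,\dots,T-1\}$, and $S_I=\sum_{t\in I}\mathbb E\|d_t\|^2$. All expectations are finite, because there are finitely many sequences of sampled clients.

## B Preliminary Lemmas

**Lemma B.1.** Let $i$ be a uniformly random client. For all $x$ and all directions $d$,
$$\mathbb E\|F_i(x+d)-F_i(x)-F_i'(x)d\|^2\le\tfrac{L^2}4\|d\|^4,$$
$$\mathbb E\|(F_i-F)(x+d)-(F_i-F)(x)\|^2\le G^2\|d\|^2 .$$
Moreover, $F'$ is $L$-Lipschitz and $\|F(x+d)-F(x)-F'(x)d\|\le\frac L2\|d\|^2$.

*Proof.* The two random vectors equal $\int_0^1(F_i'(x+sd)-F_i'(x))d\,\mathrm ds$ and $\int_0^1(F_i'-F')(x+sd)d\,\mathrm ds$. Apply Minkowski's inequality with Assumptions 2.2 and 2.3. The claims about $F$ follow from Jensen's inequality. ∎

**Lemma B.2.** If $\lambda\in\partial h(p)$, then $\operatorname{gap}(x,\lambda)\le2\|F(x)-p\|$, and $\|J^\top\lambda\|\le\|J\|$ for every matrix $J$.

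*Proof.* Since $h$ is $1$-Lipschitz, $\lambda$ has dual norm at most one. This gives the second claim. For the first, $h^*(\lambda)=\langle\lambda,p\rangle-h(p)$, so the gap equals $h(F(x))-h(p)-\langle\lambda,F(x)-p\rangle$. ∎

**Lemma B.3.** With the parameters of Theorem 3.1,
$$\sum_t\mathbb E\|E_t\|^2\le L^2S,\qquad\sum_t\mathbb Ea_t\le\tfrac32LS,\qquad\beta\sum_t\mathbb E\eta_t\le\tfrac32LS+\frac{T\epsilon^2}{200L}.$$

*Proof.* We use $q\le2q_*$, and the inequality $\mathbb E\|Z-\mathbb EZ\|^2\le4\mathbb E\|Z\|^2$, which holds in every norm.

Within an epoch $I$, the error $E_t$ is a sum of martingale differences, one for each sampled client. By (3) and Assumption 2.2,
$$\mathbb E\|E_t\|^2\le4\kappa L^2S_I/b\qquad(t\in I).\tag{6}$$
Since $q^2\le4N$, we have $b\ge4\kappa q$. Summing (6) proves the first claim. The second follows by Cauchy–Schwarz.

*Option I.* Within an epoch,
$$v_{t+1}-F(x_{t+1})=v_t-F(x_t)+E_td_t+\zeta_t,$$
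where $\zeta_t$ is the centered average of the sampled Taylor remainders. Lemma B.1 and (3), applied conditionally on the past, give $\mathbb E\|\zeta_t\|\le\frac L2\sqrt{4\kappa/b}\;\mathbb E\|d_t\|^2$. By (6) and Cauchy–Schwarz, every $t\in I$ satisfies
$$\mathbb E\eta_t\le\sum_{s\in I}\mathbb E\big[\|E_s\|\|d_s\|\big]+\tfrac L2\sqrt{4\kappa/b}\;S_I\le\tfrac32L\sqrt{4\kappa q/b}\;S_I .$$
Hence $\sum_t\mathbb E\eta_t\le\frac32LS\sqrt{4\kappa q^3/b}$. In this option $q^4\le16N\tau^2$, so the square root is at most $\tau=1/\beta$.

*Option II.* Now $v_t-F(x_t)$ is a sum of martingale differences. Lemma B.1 and (3) give $\mathbb E\eta_t^2\le\kappa G^2S_I/b$ for $t\in I$. In this option $q\le2\sqrt N\tau\epsilon/G$, so
$$\kappa qG^2/b\le q^2G^2/(144N)\le\tau^2\epsilon^2/36 .$$
By Cauchy–Schwarz and Young's inequality,
$$\beta\sum_t\mathbb E\eta_t\le\frac\epsilon6\sqrt{TS}\le\tfrac32LS+\frac{T\epsilon^2}{216L}.$$
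This proves the third claim in both cases. ∎

## C Intermediate Lemmas for the Potential Function

**Lemma C.1.** On every run,
$$\beta\sum_te_t\le e_{T-1}+\beta\sum_{t\le T-2}e_t\le\beta\sum_t\eta_t+\sum_ta_t .$$

*Proof.* Lemma B.1 gives $e_t\le\|z_t-F(x_t)\|+a_t$. Thus $e_0\le a_0$, and $e_t\le(1-\beta)e_{t-1}+\beta\eta_t+a_t$ for $t\ge1$. Summing over $t$ gives the second inequality. The first holds because $\beta\le1$. ∎

**Lemma C.2.** On every run,
$$6L\sum_t\|d_t\|^2\le\Delta+2\beta\sum_t\eta_t+\sum_ta_t .$$

*Proof.* The subproblem in Step 3 is $6L$-strongly convex. Comparing its minimizer with $x_t$ gives
$$h(p_t)+r(x_{t+1})\le V_t-6L\|d_t\|^2 .$$
Also, $\|z_{t+1}-p_t\|=\beta\|v_{t+1}-p_t\|\le\beta(e_t+\eta_{t+1})$. Since $h$ is $1$-Lipschitz,
$$V_{t+1}\le V_t-6L\|d_t\|^2+\beta(e_t+\eta_{t+1})\qquad(t\le T-2),$$
$$\Phi(x_T)\le V_{T-1}-6L\|d_{T-1}\|^2+e_{T-1}.$$
Add these inequalities, use $V_0=\Phi(x_0)$, and apply Lemma C.1. ∎

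## D Upper Bounds

### Proof of Theorem 3.1

Lemmas B.3 and C.2 give $6LS\le\Delta+\frac92LS+T\epsilon^2/(100L)$. Since $\Delta\le T\epsilon^2/(200L)$, we obtain
$$L^2S\le T\epsilon^2/100 .$$
By Step 4 and Lemma B.2,
$$\operatorname{res}(x_{t+1},\lambda_t)\le6L\|d_t\|+\|F'(x_{t+1})-J_t\|\le7L\|d_t\|+\|E_t\| .$$
Minkowski's inequality and Lemma B.3 then give $\mathbb E\operatorname{res}(\bar x,\bar\lambda)^2\le64L^2S/T\le\epsilon^2$. By Lemmas B.2, C.1 and B.3,
$$\mathbb E\operatorname{gap}(\bar x,\bar\lambda)\le\frac2T\sum_t\mathbb Ee_t\le\frac{2\tau}T\Big(3LS+\frac{T\epsilon^2}{200L}\Big)\le\frac{\tau\epsilon^2}L=\delta .$$
There are $\lceil T/q\rceil$ epochs, each with at most $N+qb=O(\kappa N)$ contacts. The total is $O(\kappa\,\mathcal C)$. ∎

### Proof of Proposition 3.1

For the first claim, we may assume that res and gap are finite at $(x,\lambda)$. Fenchel's inequality and the convexity of $r$ give
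$$\mathcal M_x(y)\ge\Phi(x)-\operatorname{gap}-\operatorname{res}\cdot\|y-x\|\qquad\text{for all }y.$$
By Lemma B.1, $\mathcal M_x(y)\le\Phi(y)+\frac L2\|y-x\|^2$. Therefore both $y=x^+$ and $y=\hat x$ satisfy $\mathcal M_x(y)+\frac L2s^2\le\Phi(x)$, where $s=\|y-x\|$. It follows that
$$\tfrac L2s^2\le\operatorname{gap}+\operatorname{res}\cdot s\le\operatorname{gap}+\operatorname{res}^2/L+\tfrac L4s^2 .$$
Thus $L^2s^2\le4\operatorname{res}^2+4L\operatorname{gap}$.

For the second claim, optimality of $x^+$ provides $\lambda\in\partial h(F(x)+F'(x)(x^+-x))$ with $\mathcal G(x)\in F'(x)^\top\lambda+\partial r(x^+)$. By Lemmas B.1 and B.2, $\operatorname{res}(x^+,\lambda)\le2\|\mathcal G(x)\|$ and $\operatorname{gap}(x^+,\lambda)\le\|\mathcal G(x)\|^2/L$.

Similarly, the convex-composite chain rule provides $\lambda\in\partial h(F(\hat x))$ with $\nabla\Phi_{1/2L}(x)\in F'(\hat x)^\top\lambda+\partial r(\hat x)$. This pair has zero gap. In both cases the distance bound follows from Definition 2.2. ∎

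## E The Hard Instance

In Sections E and F, vector norms are Euclidean unless stated otherwise, and $C$ denotes absolute constants. The parameters are integers $n,D\ge1$ and a length $\ell\ge1$.

**Hidden vectors.** Let $\nu$ be the largest integer at most $\sqrt N$ with the same parity as $N$. Then $N/\nu\le2\sqrt N$. For each $k\le n$ independently, draw $u_k$ uniformly from $\{\pm D^{-1/2}\}^D$. Then draw $\xi_{1k},\dots,\xi_{Nk}\in\{\pm D^{-1/2}\}^D$ uniformly subject to
$$\sum_{i=1}^N\xi_{ik}=\nu u_k .$$

**Cutoffs.** Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\Psi(s)=\int_0^s\psi,\qquad\varphi_R(s)=\Psi(s)-\Psi(s-R)\quad(R\ge1).$$
The function $\Psi$ is convex and $\Psi(s)\ge(s-1)_+$. The function $\varphi_R$ is nondecreasing, takes values in $[0,R]$, vanishes on $(-\infty,0]$, and has derivative $1$ on $[1,R]$.

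**Alignments and weights.** The variable is $x=(x_1,\dots,x_n,w)\in(\mathbb R^D)^{n+1}$. Define
$$\alpha_k=\langle u_k,x_k\rangle-\tfrac12\sqrt{1+\|x_k\|^2}.$$
This is a concave function of $x_k$ satisfying
$$\|\nabla\alpha_k\|\le\tfrac32,\qquad\langle\nabla\alpha_k,u_k\rangle\ge\tfrac12,\qquad\|\nabla^2\alpha_k\|_{\rm op}\le(1+\|x_k\|^2)^{-1/2}.\tag{7}$$
For $k<n$, let $\theta_k=\frac\pi2\psi(\alpha_k/\ell-1)$ and $s_k=\sin^2\theta_k$. Let $s_n=0$, and set
$$\omega_k=(1-s_k)\prod_{j<k}s_j .$$
In independent trials with success probabilities $s_j$, the weight $\omega_k$ is the probability that the first failure occurs at $k$. In particular, $\sum_k\omega_k=1$.

**Objective.** For an absolute constant $A$ fixed below, define
$$f(x)=\sum_{k\le n}\Psi(\|x_k\|-15)+\sum_{k\le n}\omega_k\,\varphi_{100}(\|x_k-w\|)-A\sum_{k<n}\varphi_{2\ell}(\alpha_k),\tag{8}$$
$$H_i(x)=w-\frac{15N}{\nu}\sum_k\omega_k\xi_{ik},\qquad H(x)=\frac1N\sum_iH_i(x)=w-15\sum_k\omega_ku_k .$$
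We use two versions of the instance.

- *Euclidean version.* Take $F_i=\sqrt2\,(f,H_i)$, $h(y_0,y)=(y_0+\|y\|)/\sqrt2$ and $\gamma=1$. Then $\Phi=f+\|H\|$.
- *Group version.* Take the $2D$ losses $f\pm H_{i,j}$, $h=\max$ and $\gamma=D^{-1/2}$. Then $\Phi=f+\|H\|_\infty$.

In both versions, $h$ is $1$-Lipschitz and positively homogeneous, and
$$\Phi(0)-\inf\Phi\le15+2A\ell(n-1).\tag{9}$$

**Lemma E.1.** Let $g_1,\dots,g_n$ be fixed vectors of norm at most one, and let $W(x)=\sum_k\omega_k(x)g_k$. Then $\|W'\|_F\le C/\ell$, and $W'$ is $C/\ell^2$-Lipschitz in the Frobenius norm.

*Proof.* First regard $W$ as a function of $\theta$. Put $W_n=g_n$ and $W_j=(1-s_j)g_j+s_jW_{j+1}$. Then $W=W_1$, $\|W_j\|\le1$, and
$$\partial_jW=\sin(2\theta_j)\Big(\prod_{l<j}s_l\Big)(W_{j+1}-g_j).$$
Since $\sin^2(2\theta_j)\le4(1-s_j)$, we have $\sum_j\|\partial_jW\|^2\le16\sum_j\omega_j\le16$. Differentiating again gives $\|\partial_j^2W\|\le4$ and, for $i<j$,
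$$\|\partial_i\partial_jW\|^2\le64(1-s_i)(1-s_j)\prod_{l<j,\ l\ne i}s_l .$$
The right side is $64$ times the probability that the first two failures occur at $i$ and $j$. Its sum over $i<j$ is therefore at most $64$. Treating the diagonal and off-diagonal terms separately, we get for every vector $y$
$$\Big(\sum_j\Big\|\sum_iy_i\,\partial_i\partial_jW\Big\|^2\Big)^{1/2}\le(4+\sqrt{128})\|y\| .\tag{10}$$

The derivatives of $\theta_j$ vanish unless $\alpha_j\ge\ell$, and in that case $\|x_j\|\ge\ell$. So (7) gives $\|\nabla\theta_j\|\le C/\ell$ and $\|\nabla^2\theta_j\|_{\rm op}\le C/\ell^2$.

Block $j$ of $W'$ is $\partial_jW\,\nabla\theta_j^\top$, which proves the first claim. The derivative of this block in a direction $v$ is
$$\partial_jW\,(\nabla^2\theta_j\,v_j)^\top+\Big(\sum_iy_i\,\partial_i\partial_jW\Big)\nabla\theta_j^\top,\qquad y_i=\langle\nabla\theta_i,v_i\rangle .$$
Here $\|y\|\le C\|v\|/\ell$. By (10), these blocks have total Frobenius norm at most $C\|v\|/\ell^2$. ∎

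Taking scalars $g_k=\pm1$ in Lemma E.1 gives, at every point,
$$\sum_k|\langle\nabla\omega_k,v\rangle|\le C\|v\|/\ell,\qquad\sum_k|v^\top\nabla^2\omega_k\,v|\le C\|v\|^2/\ell^2 .$$
The function $z\mapsto\varphi_{100}(\|z\|)$, its gradient and its Hessian are bounded by absolute constants. By the product rule, the middle sum in (8) therefore has gradient and Hessian bounded by absolute constants. Let $C_2$ be an absolute Lipschitz constant for both this sum and $H$, and **fix $A=4C_2+4$**.

**Lemma E.2 (Regularity).** There is an absolute constant $C_0\ge1$ such that, in both versions and their respective norms, every $F_i'$ is $C_0(1+\sqrt N/\ell^2)$-Lipschitz and $\|F_i'-F'\|\le C_0\sqrt N/\ell$.

*Proof.* The first and last sums in (8) are separable across blocks, and each term has a bounded Hessian. Hence $\nabla f$ is $C$-Lipschitz. By Lemma E.1 and $N/\nu\le2\sqrt N$, the Jacobian $H_i'$ is $C\sqrt N/\ell^2$-Lipschitz in the Frobenius norm, and $\|H_i'-H'\|_F\le C\sqrt N/\ell$. The function $f$ is common to all clients, and each row norm is at most the Frobenius norm. ∎

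**Lemma E.3 (No early stationary point).** In both versions, every $(\gamma/5,\gamma/10)$-stationary point satisfies $\alpha_n\ge1$.

*Proof.* Suppose $\alpha_n<1$ and $\operatorname{gap}(x,\lambda)\le\gamma/10$. In the Euclidean version, a finite gap forces $\lambda=(1,y)/\sqrt2$ with $\|y\|\le1$. In the group version, $\lambda=(\lambda^+,\lambda^-)$ lies in the simplex, and we set $y=\lambda^+-\lambda^-$. In both cases,
$$\|y\|\le1,\qquad\langle y,H(x)\rangle\ge\gamma\|H(x)\|-\gamma/10,\qquad F'(x)^\top\lambda=g:=\nabla f(x)+H'(x)^\top y .$$
We show that $\|g\|>\gamma/5$.

**Case 1:** some $k<n$ has $\alpha_k\in[1,2\ell]$. Let $v$ equal $u_k$ in block $k$ and zero elsewhere. Since $\varphi_{2\ell}'(\alpha_k)=1$, (7) gives
$$\langle g,v\rangle\le1+C_2-A/2+C_2=-1 .$$

**Case 2:** no such index exists. Then every $s_j$ is locally constant and equals $0$ or $1$. Let $k$ be the first index with $\alpha_k<1$. Near $x$ we have $\omega_k=1$, and so $H=w-15u_k$. Put
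$$X=\|x_k-15u_k\|,\qquad Y=\|w-15u_k\|,\qquad Z=\|x_k-w\| .$$
The value of $\alpha_k$ at $x_k=15u_k$ exceeds $7$. By (7), $X\ge4$.

Let $v$ equal $15u_k-x_k$ in block $k$, $15u_k-w$ in the $w$ block, and zero elsewhere. Then $\|v\|\le X+Y$. The contributions to $\langle g,v\rangle$ are as follows.

- By convexity, the first sum in (8) contributes at most $-\Psi(\|x_k\|-15)\le-(X-31)_+$.
- The middle sum contributes $-Z\varphi_{100}'(Z)\le0$.
- The last sum contributes at most $0$, because $\alpha_k$ is concave and is larger at $15u_k$ than at $x_k$.
- The term $H'^\top y$ contributes $-\langle y,H\rangle\le-\gamma Y+\gamma/10$.

We claim that one of $Y$, $Z\varphi_{100}'(Z)$ and $(X-31)_+$ is at least $(X+Y)/3$. If $Y\ge X/2$, this holds for $Y$. Otherwise $(X+Y)/3<X/2$, and there are two possibilities. If $X>62$, then $X-31>X/2$. If $X\le62$, then $2\le X/2\le Z\le93$, so $Z\varphi_{100}'(Z)=Z\ge X/2$.

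Using $\gamma\le1$ and $X\ge4$, we conclude that
$$\langle g,v\rangle\le-\frac\gamma3(X+Y)+\frac\gamma{10}<-\frac\gamma5(X+Y)\le-\frac\gamma5\|v\| .$$
Hence $\|g\|>\gamma/5$ in both cases. ∎

## F Lower Bounds

Let $n_0=\lfloor N/3000\rfloor$.

**Lemma F.1 (One hidden vector).** Fix $k$. Suppose a procedure adaptively reads at most $n_0$ of the vectors $\xi_{1k},\dots,\xi_{Nk}$ and outputs $z\in\mathbb R^D$. Then
$$\Pr\big[\langle u_k,z\rangle>\|z\|/2\big]\le e^{-D/32}.$$

*Proof.* Fix the internal randomness of the procedure. Given $u_k$, the vectors $\xi_{ik}$ are exchangeable. We may therefore assume that $z$ is a function of $\Xi=(\xi_{1k},\dots,\xi_{n_0k})$.

The $D$ coordinates of $(u_k,\Xi)$ are independent. In one coordinate, given the sign $\pm$ of $u_k$, we observe $n_0$ draws without replacement from $N$ signs with sum $\pm\nu$. Call the two laws $P_+$ and $P_-$.

After any common history of $i<n_0$ draws, the two conditional probabilities of a plus sign lie in $[1/4,3/4]$. They differ by $\nu/(N-i)\le2/\sqrt N$. Each draw thus contributes at most $(4/N)/(3/16)<22/N$ to the KL divergence. By Pinsker's inequality,
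$$\operatorname{TV}(P_+,P_-)\le\sqrt{11n_0/N}\le1/16 .$$

Let $P$ be the joint law of $(u_k,\Xi)$, and let $Q$ be the product of its two marginals. Write $P_\pm=\bar P\pm U$, so that $|U|\le\bar P$. Then
$$\mathbb E_Q\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)^2=\Big(1+\sum\frac{U^2}{\bar P}\Big)^D\le\big(1+\operatorname{TV}(P_+,P_-)\big)^D\le e^{D/16}.$$
Under $Q$, the vectors $z$ and $u_k$ are independent, so Hoeffding's inequality bounds the probability of the event by $e^{-D/8}$. By Cauchy–Schwarz, its probability under $P$ is at most $(e^{D/16}e^{-D/8})^{1/2}=e^{-D/32}$. ∎

**Lemma F.2 (The whole chain).** Let $D\ge32\log(100NKn^2)$. An algorithm that makes at most $nn_0$ contacts outputs a point with $\alpha_n\le0$ with probability at least $99/100$.

*Proof.* Divide the contacts into $n$ consecutive stages of $n_0$ contacts each. Treat the output as a final query of stage $n$. Call a query in stage $k$ *bad* if it has $\alpha_j>0$ for some $j\ge k$.

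Consider a modified oracle. In stage $k$, it replaces $s_j$ and $\varphi_{2\ell}(\alpha_j)$ by zero for all $j\ge k$. At a query that is not bad, these functions already vanish together with all their derivatives, so the modified answer equals the true answer. Hence, if the modified run has no bad query, it coincides with the true run. It suffices to bound the probability of a bad query in the modified run.

In stage $k$, the modified answers of client $i$ depend only on the hidden data of blocks $1,\dots,k-1$ and on $\xi_{ik}$. Fix $j\ge k$, and condition on the hidden data of all blocks other than $j$. A query in stage $k$ is then computed from at most $n_0$ of the vectors $\xi_{ij}$, and from none of them if $j>k$.

The event $\alpha_j>0$ implies $\langle u_j,x_j\rangle>\|x_j\|/2$, so it has probability at most $e^{-D/32}$ by Lemma F.1. There are at most $n(nn_0K+1)\le NKn^2$ pairs of a query and a block. A union bound completes the proof. ∎

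### Proof of Theorems 4.1 and 4.2

Use the Euclidean version for Theorem 4.1 and the group version for Theorem 4.2. Set
$$D=\big\lceil32\log\big(100NK(L\Delta/\epsilon^2)^2\big)\big\rceil,\qquad C_1=5C_0,$$
$$\rho=\frac{2C_1\delta}{\gamma\epsilon},\qquad\mu=\frac{10C_1\delta}{\gamma^2},\qquad\ell=\max\Big\{\frac{N^{1/4}}{\sqrt\tau},\frac{C_1\sqrt N\epsilon}{\gamma G}\Big\},\qquad n=1+\Big\lfloor\frac{\Delta}{4A\ell\mu}\Big\rfloor .$$
By (4), $\ell\ge1$. Taking $C=300C_1$ in the theorems ensures $\Delta\ge30\mu$. Since $\mu\ge10\epsilon^2/L$, we also have $n\le L\Delta/\epsilon^2$. Thus Lemma F.2 applies, and the dimensions are as stated in Section 4.

Give client $i$ the scaled map $x\mapsto\mu F_i(x/\rho)$. Because $h$ is positively homogeneous, this multiplies objective values and gaps by $\mu$, and residuals by $\mu/\rho=5\epsilon/\gamma$.

*The assumptions hold.* We have $\mu/\rho^2=L/(2C_0\tau)$ and $\sqrt N/\ell^2\le\tau$. By Lemma E.2, each scaled Jacobian is Lipschitz with constant at most $L(1+\tau)/(2\tau)\le L$. Its deviation from the mean Jacobian is at most $C_1\epsilon\sqrt N/(\gamma\ell)\le G$. By (9), the initial gap is at most $15\mu+2A\ell\mu(n-1)\le\Delta$.

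*Success requires the last hidden vector.* After undoing the scaling, an $(\epsilon,\delta)$-stationary point is $(\gamma/5,\gamma/10)$-stationary. By Lemma E.3, it has $\alpha_n\ge1$. A successful output lies within unscaled distance $\delta/(\epsilon\rho)\le1/2$ of such a point, so it has $\alpha_n\ge1/4$ by (7).

By Lemma F.2, an algorithm making at most $nn_0$ contacts therefore succeeds with probability at most $1/100$ on the random instance. By averaging, the same bound holds on some fixed instance.

*The number of contacts.* We have $\ell\le C_1q_*/(\gamma\tau)$ and $n_0\ge N/6000$. Using $\delta=\tau\epsilon^2/L$,
$$nn_0\ge\frac N{12000}\Big(1+\frac{\Delta}{4A\ell\mu}\Big)\ge\frac N{12000}\Big(1+\frac{\gamma^3L\Delta}{40AC_1^2\,q_*\epsilon^2}\Big)\ge c\,\gamma^3\,\mathcal C .$$
In the Euclidean version, $\gamma=1$. In the group version, $\gamma^3=D^{-3/2}\ge m^{-3/2}$. This proves both theorems. ∎
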